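# A Short Proof that Optimal Recommendation Sets Are Myopically Optimal Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set of items can be offered to a user as a recommendation, or posed as a question whose answer guides a later recommendation. Viappiani and Boutilier showed that a set which is optimal for the first purpose is also optimal for the second. Their result holds for minimax regret, and for expected utility under noiseless or constant-noise responses. Under logistic noise it holds up to an explicit additive loss.

We derive all four statements, with the original constant, from one inequality about a single user whose utility function is fixed. The proof is self-contained, and its only analytic ingredient is $s\le e^{s-1}$. An example shows that the logistic constant cannot be improved.

*Keywords:* preference elicitation, recommendation sets, choice queries, minimax regret, value of information.

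## 1. Introduction

A recommender that is unsure of a user's preferences can use a display of $k$ items in two ways. It can let the user take the item she selects. Or it can treat her selection as evidence, and then recommend any item in its catalogue. The second use seems to call for a different display, chosen to be informative rather than attractive. Viappiani and Boutilier [11], extending their papers [9, 10], proved that one display serves both purposes.

### 1.1. Our Contributions

We give a single short proof of their main result, which consists of Theorems 8, 25, 29 and 36 of [11]. We keep their underlying idea, which is to compare a query with the set of items recommended after it. The simplification is to make this comparison for one user and for *arbitrary* follow-up recommendations, before any belief or decision criterion enters. This has three effects.

- **Regret needs no argument of its own.** Lemma 7 of [11] builds two covers of the utility space and compares regrets on their $k^2$ intersections. Here the Bayesian and regret-based results are the expectation and the worst case of the same inequality.
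- **Constant noise needs no argument of its own.** Lemma 27 of [11] uses an exchange argument by cases, written for $k$ distinct follow-up items. We observe that every answer has probability at least the error rate $\beta$. This covers ties, repeated follow-ups and noiseless responses together.
- **Logistic noise needs no multivariate optimization.** Appendix B of [11] finds the stationary points of a function of $k-1$ variables. We obtain the same constant, directly as a global bound, by summing $s\le e^{s-1}$.

The noiseless Bayesian case already has a short proof [11, Lemma 23], and our argument reduces to it in that case. The savings lie in the other three cases and in treating all four at once.

### 1.2. Outline

Section 2 gives the definitions and reviews related results. Section 3 contains the whole proof, followed by two examples. Section 4 notes some extensions, and Section 5 concludes.

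## 2. Background

Let $X$ be a finite set of items and fix $1\le k\le |X|$. A *slate* is a nonempty subset of $X$ with at most $k$ items. Item $x$ has utility $u(x;w)\in\mathbb R$, where $w$ is an unknown element of a nonempty set $W$. The definitions in this section are those of [11].

### 2.1. Response Models

A user with parameter $w$ selects $x$ from slate $S$ with probability $p_S(x\mid w)$. Call $x$ *best* in $S$ if it maximizes $u(\cdot\,;w)$ over $S$. There are three models.

- *Noiseless.* Only best items are selected. Ties are broken by any rule, possibly a random one.
- *Constant noise.* Each item that is not best has probability $\beta$, and the best items share the remainder equally. The rate $\beta\in[0,1/k)$ is the same for all slates.
- *Logistic noise.* $p_S(x\mid w)$ is proportional to $e^{\gamma u(x;w)}$, where $\gamma>0$.

Put $\beta=0$ in the noiseless and logistic models. Since $|S|\beta<1$, all three models satisfy
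$$p_S(x\mid w)\ge\beta\qquad\text{for every }x\in S. \tag{1}$$

Let $\lambda\ge0$ be the value of the Lambert W function at $(k-1)/e$, that is, the solution of
$$\lambda=(k-1)\,e^{-\lambda-1}. \tag{2}$$
Put $\Delta=\lambda/\gamma$ in the logistic model and $\Delta=0$ in the other two.

### 2.2. Regret-based Recommendation and Elicitation

In this framework responses are noiseless. Write $u^*(w)=\max_{x\in X}u(x;w)$ and $R(x;w)=u^*(w)-u(x;w)$. Let $W_{S\triangleright x}$ be the set of $w$ for which $x$ is best in $S$.

**Definition 1.** The *setwise max regret* and the *worst-case a posteriori regret* of $S$ are
$$\mathrm{SMR}(S)=\sup_{w\in W}\,\min_{x\in S}R(x;w),\qquad 
\mathrm{WR}(S)=\max_{x\in S}\,\min_{y\in X}\,\sup_{w\in W_{S\triangleright x}}R(y;w).$$
Answers $x$ with $W_{S\triangleright x}=\emptyset$ are omitted.

### 2.3. Bayesian Recommendation and Elicitation

In this framework $w$ is drawn from a prior, the utilities are integrable, and the response probabilities are measurable. Let $S\rightsquigarrow x$ be the event that the user selects $x$ from $S$.

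**Definition 2.** The *expected utility of selection* and the *expected posterior utility* of $S$ are
$$\mathrm{EUS}(S)=\sum_{x\in S}\Pr(S\rightsquigarrow x)\;\mathbb E[u(x;w)\mid S\rightsquigarrow x],$$
$$\mathrm{EPU}(S)=\sum_{x\in S}\Pr(S\rightsquigarrow x)\;\max_{y\in X}\mathbb E[u(y;w)\mid S\rightsquigarrow x].$$
Answers of probability zero are omitted.

The expected value of information of $S$ differs from $\mathrm{EPU}(S)$ by a constant, so the two have the same maximizers.

### 2.4. Related Approaches

Several later papers treat the Bayesian side of the result. Cohn, Singh and Durfee [3] show that asking for the best of $k$ decisions is optimal among all queries with $k$ possible responses. In preferential Bayesian optimization, Lin et al. [6] prove the noiseless equivalence for pairs. Astudillo et al. [1] prove it for every $k$, and give a logistic guarantee with the same Lambert constant. To our knowledge, [11] is the only earlier paper that proves all four statements.

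The devices we use have precedents. Follow-up recommendations are treated as free variables, for computational purposes, in [2, 8, 13]. The noiseless case of Lemma 2 is the principle behind Lloyd's nearest-neighbour rule [7]. In the logistic case we clear the denominator of a ratio, as is usual in fractional programming [4]. That ratio is also the revenue function of multinomial logit pricing, where the Lambert W optimum is well known [5]. The proof below does not depend on any of these works.

## 3. The Connection between Recommendation Sets and Queries

We first write the two frameworks in a common form, and then prove the inequality from which the theorem follows.

### 3.1. Queries with Follow-ups

**Definition 3.** A *follow-up* for a slate $S$ is any map $f:S\to X$. If the system asks $S$ and recommends $f(x)$ on hearing $x$, the user receives expected utility
$$V_{S,f}(w)=\sum_{x\in S}p_S(x\mid w)\,u(f(x);w).$$
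We write $V_S$ when $f$ is the identity, so that the user keeps the item she selects.

The frameworks differ only in the score $\Phi$ they assign to such a payoff. We use the following notation, in which larger values are always better.

| Framework | $\Phi(V)$ | $\mathrm{Rec}(S)$ | $\mathrm{Qry}(S)$ |
|---|---|---|---|
| Regret-based | $\inf\,(V-u^*)$, over $w$ and tie-breaking rules | $-\mathrm{SMR}(S)$ | $-\mathrm{WR}(S)$ |
| Bayesian | $\mathbb E[V]$ | $\mathrm{EUS}(S)$ | $\mathrm{EPU}(S)$ |

In both rows, a pointwise inequality $V\le V'+\Delta$ implies $\Phi(V)\le\Phi(V')+\Delta$.

**Observation 1.** $\mathrm{Rec}(S)=\Phi(V_S)$ *and* $\mathrm{Qry}(S)=\max_f\Phi(V_{S,f})$.

*Proof.* In the two frameworks, $\Phi(V_{S,f})$ equals, respectively,
$$-\max_{x\in S}\,\sup_{w\in W_{S\triangleright x}}R(f(x);w)
\qquad\text{and}\qquad
\sum_{x\in S}\Pr(S\rightsquigarrow x)\,\mathbb E[u(f(x);w)\mid S\rightsquigarrow x].$$
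Each $f(x)$ occurs in just one term, so it can be optimized separately. This gives $\mathrm{Qry}(S)$. The claim about $\mathrm{Rec}$ restates the definitions, since $V_S(w)=\max_{x\in S}u(x;w)$ for noiseless responses. □

### 3.2. The Main Result

The next lemma says that a user loses at most $\Delta$ if we skip the question and let her choose among the follow-up items herself. Note that $f(S)$ is always a slate.

**Lemma 2.** *For every slate $S$, follow-up $f$ and $w\in W$,*
$$V_{S,f}(w)\le V_{f(S)}(w)+\Delta .$$

*Proof.* Fix $w$ and drop it from the notation. Let $Y=f(S)$ and $m=\max_{y\in Y}u(y)$, and put $z_y=m-u(y)\ge0$ for $y\in Y$. We claim that
$$m-V_{S,f}\;=\;\sum_{x\in S}p_S(x)\,z_{f(x)}\;\ge\;\beta\sum_{y\in Y}z_y\;\ge\;\sum_{y\in Y}p_Y(y)\,z_y-\Delta\;=\;m-V_Y-\Delta .$$

The first inequality follows from (1), because each $y\in Y$ equals $f(x)$ for at least one $x$.

In the noiseless and constant noise models the second inequality is an equality, because $p_Y(y)=\beta$ whenever $z_y>0$.

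In the logistic model, $\beta=0$ and $p_Y(y)$ is proportional to $e^{-\gamma z_y}$. The second inequality therefore says that
$$\sum_{y\in Y}(\gamma z_y-\lambda)\,e^{-\gamma z_y}\le0 .$$
One term has $z_y=0$ and equals $-\lambda$. There are at most $k-1$ other terms, and each is at most $e^{-\lambda-1}$, by $s\le e^{s-1}$ with $s=\gamma z_y-\lambda$. By (2), the sum is at most $0$. □

**Theorem 3** (Viappiani and Boutilier [11, Theorems 8, 25, 29, 36]).

- **(a)** *If $S^*$ minimizes* SMR *among sets of size $k$, then* $\mathrm{SMR}(S^*)=\mathrm{WR}(S^*)=\min_S\mathrm{WR}(S)$.
- **(b)** *Under noiseless responses, if $S^*$ maximizes* EUS *among sets of size $k$, then* $\mathrm{EUS}(S^*)=\mathrm{EPU}(S^*)=\max_S\mathrm{EPU}(S)$.
- **(c)** *Under constant noise, if $S^*$ maximizes* EUS *among sets of size at most $k$, then* $\mathrm{EUS}(S^*)=\mathrm{EPU}(S^*)=\max_S\mathrm{EPU}(S)$.
- **(d)** *Under logistic noise, if $S^*$ maximizes* EUS *among sets of size at most $k$, then* $\mathrm{EPU}(S^*)\ge\mathrm{EUS}(S^*)\ge\max_S\mathrm{EPU}(S)-\lambda/\gamma$.

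*In each part, $S$ ranges over all slates.*

*Proof.* In every part, $S^*$ maximizes $\mathrm{Rec}$ over all slates. In (c) and (d) this is the hypothesis. In (a) and (b) it holds because $V_S=\max_{x\in S}u(x;\cdot)$ does not decrease when $S$ is enlarged to size $k$.

Take any slate $S$ and an optimal follow-up $f$. By Observation 1 and Lemma 2,
$$\mathrm{Qry}(S)=\Phi(V_{S,f})\;\le\;\mathrm{Rec}(f(S))+\Delta\;\le\;\mathrm{Rec}(S^*)+\Delta. \tag{3}$$
Since the identity is one possible follow-up, $\mathrm{Rec}(S^*)\le\mathrm{Qry}(S^*)$. Hence
$$\mathrm{Rec}(S^*)\;\le\;\mathrm{Qry}(S^*)\;\le\;\max_S\mathrm{Qry}(S)\;\le\;\mathrm{Rec}(S^*)+\Delta .$$
This is (d) when $\Delta=\lambda/\gamma$, and it gives (a), (b) and (c) when $\Delta=0$. □

### 3.3. Illustrations

Two examples, which are not needed for the proof, show that the qualifications in (c) and (d) are necessary.

**Example 1.** Let $X$ consist of two items with known utilities $1$ and $0$, and let $k=2$ and $\beta>0$. The only set of size two has $\mathrm{EUS}=1-\beta$ and $\mathrm{EPU}=1$. So "at most $k$" in (c) cannot be replaced by "exactly $k$".

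**Example 2.** The constant in (d) is optimal for every $k\ge2$. By rescaling utilities we may take $\gamma=1$. Let $w$ be uniform on $\{1,\dots,k\}$, let $z=1+\lambda$, and let $M>0$. The items are $a_1,\dots,a_k,b_1,\dots,b_k$, with
$$u(a_i;w)=\begin{cases}z&\text{if }i=w,\\0&\text{otherwise,}\end{cases}
\qquad
u(b_i;w)=\begin{cases}-M&\text{if }i=w,\\-2M&\text{otherwise.}\end{cases}$$
The query $\{b_1,\dots,b_k\}$ with follow-up $b_i\mapsto a_i$ has value $z/(1+(k-1)e^{-M})$. This tends to $1+\lambda$ as $M\to\infty$.

Now consider a recommendation set $S$ containing exactly $j$ of the $a_i$. Any $b_i$ in $S$ contributes negative utility and lowers the selection probabilities of the other items. Therefore
$$\mathrm{EUS}(S)\le\frac jk\cdot\frac{z\,e^z}{e^z+j-1}\le\frac{z\,e^z}{e^z+k-1}=1 .$$
Here we used that $j/(e^z+j-1)$ increases with $j$, and that $k-1=\lambda e^z$ by (2). Thus $\max\mathrm{EPU}-\max\mathrm{EUS}$ comes arbitrarily close to $\lambda$.

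## 4. Extensions and Related Work

*Query iteration.* When $f$ is an optimal follow-up, $f(S)$ plays the role of the set $T(S)$ in [11]. For $\Delta=0$, the first inequality in (3) gives $\mathrm{Rec}(S)\le\mathrm{Qry}(S)\le\mathrm{Rec}(f(S))$. This is the monotonicity behind the query iteration algorithms of that paper.

*Other criteria.* When $\Delta=0$, the proof of Theorem 3 uses only that $\Phi$ is monotone. It therefore applies to any monotone score, provided Observation 1 is taken as the definition of the two values. The choice $\Phi(V)=\inf V$ gives the maximin criterion, for which the connection was studied by Viappiani and Kroer [12].

*Other queries.* When $\beta=0$, the first inequality in the proof of Lemma 2 holds for any distribution of answers. So (3) bounds the value of every question with at most $k$ possible responses, whether or not it asks for a choice among items. In the noiseless Bayesian case this recovers the single-query sufficiency result of [3].

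## 5. Conclusions

A question with $k$ answers leads to at most $k$ recommendations, and the system could have displayed those instead. For each individual user, doing so costs nothing under noiseless or constant-noise responses, and costs at most $\lambda/\gamma$ under logistic noise. The four equivalence theorems follow by taking the worst case or the expectation of this one comparison.
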